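\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\Q}{\hat{\mathbf Q}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Optimal matrix-vector complexity of the largest eigenvalue of Hermitian and dual quaternion Hermitian matrices in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many matrix-vector products are needed to compute the largest eigenvalue of an $n\times n$ dual quaternion Hermitian matrix. Chen and Zhang recently accelerated the power method for this problem, and turned to a full eigen-decomposition when eigenvalues share a standard part. Suppose that both parts of the matrix have norm at most one. Let $\gamma$ and $\delta$ be known lower bounds for the gaps in the standard part and in the dual part, and let $\eta$ be the tolerance, all at most $10^{-3}$. We prove that, in exact arithmetic and with success probability $2/3$, the optimal number of products over all adaptive randomized algorithms has order
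\[
\min\Big\{n,\ \frac{\ln(n/\eta)}{\sqrt{\gamma(\delta+\eta)}}\Big\}.
\]
No relation between $n$ and the other parameters is assumed. The lower bound rests on an exact identity. If one eigenvalue is deleted from the spectrum of a randomly rotated and slightly smoothed complex Hermitian matrix, then the acceptance probability of any algorithm with $k$ products is a polynomial of degree at most $2k$ in the deleted eigenvalue. This also settles the problem for ordinary matrices. For real symmetric or complex Hermitian matrices of norm at most one, the smallest worst-case error in the largest eigenvalue after $k$ products is $(1+o(1))(\ln n/(4k))^2$ in the whole range $\ln n\ll k\ll n$.
\end{abstract}

\section{Introduction}

Eigenvalues of dual quaternion Hermitian matrices are used in multi-agent formation control \cite{QWL}, pose graph optimization \cite{CuiQi} and the synchronization of rigid motions \cite{ZZS}. Qi and Luo \cite{QiLuo} showed that such a matrix of order $n$ has $n$ eigenvalues, each a dual number. Cui and Qi \cite{CuiQi} gave a power method, which was followed by a Rayleigh quotient iteration \cite{Duan} and by Jacobi methods \cite{CZJacobi}.

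Chen and Zhang \cite{CZ} used the dual complex adjoint matrix \cite{CZadj} to build algorithms of two kinds. DCAM-PM and its Aitken variant ADCAM-PM only multiply the matrix by vectors, but they may fail at a \emph{tie}, that is, when two eigenvalues have the same standard part and different dual parts. EDDCAM-EA resolves ties, but it uses the whole matrix, which amounts to $n$ products. This leaves a basic question. How far can methods of the first kind be improved, and when is it impossible to do substantially better than reading the whole matrix?

An answer needs lower bounds that stay sharp until the number of products is comparable to $n$. To our knowledge, such bounds have been missing even for ordinary Hermitian matrices. Kuczy\'nski and Wo\'zniakowski \cite{KW} proved that $k$ Lanczos steps from a random vector have error $O((\ln n/k)^2)$. Urschel \cite{Urschel} improved the constant and gave lower bounds for the Lanczos method itself. For arbitrary algorithms, Simchowitz, El Alaoui and Recht \cite{SER} proved that a leading eigenvector with gap $\gamma$ costs $\Omega(\ln n/\sqrt\gamma)$ products, provided that $n$ exceeds a polynomial in $1/\gamma$. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} reached $\Omega(n)$ at accuracy of order $n^{-2}$, but their bound loses the logarithm; see also \cite{LRA}. The block Krylov reduction of Chewi et al.\ \cite{Chewi}, developed in \cite{BN,DEM}, keeps the logarithm, but requires $n$ to exceed a power of $k$. Derezi\'nski, Epperly and Meyer \cite[Section 2.4]{DEM} point out this obstacle in their work on linear systems and spectral sums.

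This paper removes the restriction on the dimension for the eigenvalue problem. Our contributions are the following.
\begin{itemize}
\item[(i)] We give an exact polynomial method for matrix-vector algorithms on complex Hermitian matrices (Theorems \ref{thm:delete} and \ref{thm:amplify}). It turns an adaptive randomized algorithm with $k$ products into a polynomial of degree at most $2k$, and it needs only dimension $10(k+1)$.

\item[(ii)] We find the order of the optimal number of products for every $n$, when both parts of the matrix have norm at most one and the gaps $\gamma,\delta$ and the tolerance $\eta$ are at most $10^{-3}$ (Theorem \ref{thm:main}). It is the minimum of $n$ and
\[
\frac{\ln(n/\eta)}{\sqrt{\gamma+\eta}},\qquad
\frac{\ln(n/\eta)}{\sqrt{\gamma}},\qquad
\frac{\ln(n/\eta)}{\sqrt{\gamma(\delta+\eta)}},
\]
respectively, for the standard part of the largest eigenvalue, for the whole eigenvalue without ties, and for the whole eigenvalue with ties allowed. The last two bounds are attained by an exact penalty algorithm, DCAM-EP.

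\item[(iii)] For real symmetric and complex Hermitian matrices of norm at most one, we find the leading constant of the optimal error whenever $k/\ln n\to\infty$ and $k/n\to0$ (Theorem \ref{thm:sharp}). The largest Lanczos Ritz value, shifted by a fixed amount, attains it.
\end{itemize}

Section \ref{sec:pre} fixes the notation and the model of computation. Section \ref{sec:poly} develops the polynomial method, and Section \ref{sec:lower} applies it to dual quaternion matrices. Section \ref{sec:alg} presents DCAM-EP. Section \ref{sec:main} combines the bounds and derives the sharp constant. Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and the constants implied by $O$, $\Omega$ and $\asymp$ are absolute. We put $1/0=\infty$.

\subsection{Dual quaternion Hermitian matrices}

Let $\varepsilon\neq0$ be the infinitesimal unit, with $\varepsilon^2=0$. Dual numbers $a+b\varepsilon$, where $a,b\in\mathbb R$, are ordered lexicographically. The set $\hat{\mathbb H}^n$ consists of the matrices $\Q=A+B\varepsilon$ with $A,B$ quaternion Hermitian of order $n$. A dual number $\hat\lambda$ is an eigenvalue if $\Q\hat{\mathbf v}=\hat{\mathbf v}\hat\lambda$ for a dual quaternion vector $\hat{\mathbf v}=v_{st}+v_{\mathcal I}\varepsilon$ with $v_{st}\ne0$. We write $\|\hat{\mathbf v}\|_{2^R}^2=\|v_{st}\|^2+\|v_{\mathcal I}\|^2$.

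For complex matrices $A_1,A_2$ and complex vectors $v_1,v_2$, let
\[
\mathcal J(A_1+A_2\jj)=\begin{bmatrix}A_1&A_2\\-\overline{A_2}&\overline{A_1}\end{bmatrix},
\qquad
\mathcal F(v_1+v_2\jj)=\begin{bmatrix}v_1\\-\overline{v_2}\end{bmatrix}.
\]
Both maps act on standard and dual parts separately. The matrix $\mathcal J(\Q)$ is the dual complex adjoint matrix, and $\mathcal F(\Q\hat{\mathbf v})=\mathcal J(\Q)\mathcal F(\hat{\mathbf v})$.

\begin{lemma}[\cite{QiLuo,CZ}]\label{lem:spec}
The eigenvalues of $\Q=A+B\varepsilon\in\hat{\mathbb H}^n$ are the numbers $\lambda'+\mu'\varepsilon$, where $\lambda'$ is an eigenvalue of $A$ and $\mu'$ is an eigenvalue of the compression of $B$ to $\ker(A-\lambda'I)$. The same description holds for $\mathcal J(\Q)$, which has the same eigenvalues with doubled multiplicities.
\end{lemma}

We denote the largest eigenvalue by $\lambda+\mu\varepsilon$. When $A$ is positive semidefinite, as for the Laplacians of formation control, $\lambda$ is also the standard part of largest modulus.

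\begin{definition}
The class $\mathcal C_n(\gamma,\delta)$ consists of all $A+B\varepsilon\in\hat{\mathbb H}^n$ such that $\|A\|,\|B\|\le1$, the matrix $A$ has no eigenvalue in $(\lambda-\gamma,\lambda)$, and the compression of $B$ to $\ker(A-\lambda I)$ has no eigenvalue in $(\mu-\delta,\mu)$.
\end{definition}

Multiplicities are arbitrary. The value $0$ for a gap imposes no condition, and $\delta=\infty$ means that there is no tie at the largest eigenvalue.

\subsection{Matrix-vector algorithms}

An \emph{algorithm with $k$ products} chooses $k$ dual quaternion vectors one after another and receives their products with $\Q$. Each vector, and the output, may be any Borel function of the earlier answers and a random seed. Arithmetic is exact and only products are counted. For a complex or real matrix we use the same definition with complex or real vectors.

\begin{definition}
$K(n,\gamma,\delta,\eta)$ is the least $k$ for which some algorithm with $k$ products, on every matrix in $\mathcal C_n(\gamma,\delta)$, returns both $\lambda$ and $\mu$ within $\eta$ with probability at least $2/3$. The number $K_{st}(n,\gamma,\eta)$ is defined in the same way on $\mathcal C_n(\gamma,0)$, with only $\lambda$ required. The algorithm may depend on $n,\gamma,\delta,\eta$.
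\end{definition}

Both numbers are at most $n$, since $n$ products reveal $\Q$, and EDDCAM-EA \cite{CZ} then gives all eigenvalues.

\subsection{The Lanczos method}

Let $T_d$ be the Chebyshev polynomial of degree $d$. Since $\cosh\sqrt t\le1+t$ on $[0,1]$,
\begin{equation}\label{eq:cheb}
T_d(1+t)\ge\tfrac12e^{d\sqrt t}\qquad(0\le t\le1).
\end{equation}
The next two estimates are classical \cite{KW,Parlett}. We include the proof because the constant in the first one matters later.

\begin{lemma}\label{lem:lanczos}
Let $M$ be complex Hermitian with $\|M\|\le1$, largest eigenvalue $\lambda$ and a corresponding unit eigenvector $u$. Let $x$ be a unit vector with $w=|u^*x|^2>0$. Let $\vartheta_k$ be the largest Rayleigh quotient on $\operatorname{span}\{x,\dots,M^{k-1}x\}$, which is computable with $k$ products. Then
\begin{itemize}
\item[\rm(i)] $0\le\lambda-\vartheta_k\le2\phi^2$, where $\phi=\ln(4/w)/(4k-2)$;
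\item[\rm(ii)] $\lambda-\vartheta_k\le8w^{-1}e^{-2(k-1)\sqrt\gamma}$, if $\gamma\le1$ and $M$ has no eigenvalue in $(\lambda-\gamma,\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), assume $\lambda>-1$ and define $b$ by $1+b=(1+\lambda)/\cosh^2\phi$. As $T_{2k-1}$ is odd, there is a real polynomial $q$ of degree $k-1$ with
\[
\frac{t-b}{1+b}\,q(t)^2=-T_{2k-1}\Big(\sqrt{\frac{b-t}{1+b}}\Big)^2 .
\]
This function is at least $-1$ on $[-1,\lambda]$ and equals $\sinh^2((2k-1)\phi)$ at $\lambda$. The choice of $\phi$ gives $w\sinh^2((2k-1)\phi)\ge1-w$. Hence $q(M)x$ has Rayleigh quotient at least $b$, and $\lambda-b=(1+\lambda)\tanh^2\phi\le2\phi^2$.

For (ii), use $q(t)=T_{k-1}(1+\gamma+t-\lambda)$. It has modulus at most one at the eigenvalues other than $\lambda$. So $\lambda-\vartheta_k\le2/(wq(\lambda)^2)$, and \eqref{eq:cheb} applies.
\end{proof}

If $x$ is uniform on the unit sphere of $\mathbb C^m$, then for $0<\zeta<1$,
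\begin{equation}\label{eq:start}
\Pr(w<\zeta/m)=1-(1-\zeta/m)^{m-1}\le\zeta.
\end{equation}

\section{An Exact Polynomial Method}\label{sec:poly}

In this section, matrices are complex Hermitian of order $m$, and an algorithm either accepts or rejects.

Fix $\xi>0$. Let $Z$ be a random Hermitian matrix with a continuous density supported in $\{\|Z\|\le\xi\}$, and let $U$ be an independent Haar unitary matrix. For a multiset $\Lambda'$ of $m$ real numbers, let $\alpha(\Lambda')$ be the probability that a given algorithm accepts
\[
U\diag(\Lambda')U^*+Z .
\]
The smoothing by $Z$ is used only to handle adaptivity, and $\xi$ may be arbitrarily small.

\begin{theorem}\label{thm:delete}
Let $\Lambda=\{\lambda_0,\dots,\lambda_m\}$ be a multiset of $m+1$ real numbers, and let $1\le k\le m$. For every algorithm with $k$ products, there is a real polynomial $p$ of degree at most $2k$ such that
\[
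\alpha(\Lambda\setminus\{\lambda_j\})=p(\lambda_j),\qquad j=0,\dots,m.
\]
\end{theorem}

\begin{proof}
Let $c_0,\dots,c_m$ be real numbers with $\sum_jc_j\lambda_j^a=0$ for $a=0,\dots,2k$. By linear algebra it suffices to prove that $\sum_jc_j\alpha(\Lambda\setminus\{\lambda_j\})=0$. Put $D_j=\diag(\Lambda\setminus\{\lambda_j\})$ and $M_j=UD_jU^*$.

\emph{Step 1: Gaussian Gram matrices.} Let $X\in\mathbb C^{m\times k}$ have independent standard complex Gaussian entries, and put $S_{j,a}=X^*D_j^aX$ for $a=0,1,2$. A standard complex Gaussian vector $x$ satisfies $\E\exp(\ii x^*\Theta x)=\det(I-\ii\Theta)^{-1}$ for Hermitian $\Theta$. Given Hermitian matrices $\Theta_0,\Theta_1,\Theta_2$ of order $k$, let
\[
\Delta(t)=\det\big(I-\ii(\Theta_0+t\Theta_1+t^2\Theta_2)\big).
\]
This is a polynomial of degree at most $2k$ with no real zero. The rows of $X$ are independent, so
\[
\E\exp\Big(\ii\sum_{a=0}^2\tr(\Theta_aS_{j,a})\Big)
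=\prod_{i\ne j}\frac1{\Delta(\lambda_i)}
=\frac{\Delta(\lambda_j)}{\prod_{i=0}^m\Delta(\lambda_i)}.
\]
The denominator does not depend on $j$, and $\sum_jc_j\Delta(\lambda_j)=0$. By uniqueness of the Fourier transform,
\begin{equation}\label{eq:gram}
\sum_jc_j\operatorname{Law}(S_{j,0},S_{j,1},S_{j,2})=0 .
\end{equation}

\emph{Step 2: fixed vectors.} Fix $V\in\mathbb C^{m\times k}$ with orthonormal columns. The matrix $U^*V$ has the law of $X(X^*X)^{-1/2}$. Hence the pair $(V^*M_jV,V^*M_j^2V)$ has the law of $(S_{j,0}^{-1/2}S_{j,a}S_{j,0}^{-1/2})_{a=1,2}$. By \eqref{eq:gram}, the laws of these pairs, weighted by the $c_j$, sum to zero.

Let $O$ be Haar distributed in the group of unitary matrices with $OV=V$, independently of $U$. Then $OM_jV=(OM_jO^*)V$ has the law of $M_jV$. For a bounded continuous function $\psi$, the average $\E_O\psi(OY)$ depends only on $(V^*Y,Y^*Y)$, because this pair determines the Gram matrix of $[V\ Y]$. For $Y=M_jV$ it is the pair just considered. Therefore $\sum_jc_j\E\psi(M_jV)=0$. Convolution with the law of $ZV$ gives
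\begin{equation}\label{eq:fixed}
\sum_jc_j\operatorname{Law}\big((M_j+Z)V\big)=0 .
\end{equation}

\emph{Step 3: adaptive vectors.} The matrix $M_j+Z$ has a continuous, compactly supported density $f_j$ on the real Euclidean space of Hermitian matrices. Let $f=\sum_jc_jf_j$ and $\mathcal L(V)=\{M=M^*:MV=0\}$. By \eqref{eq:fixed}, the integral of $f$ over almost every translate of $\mathcal L(V)$ vanishes. This integral is a continuous function of the translation, so
\begin{equation}\label{eq:fibre}
\int_{M+\mathcal L(V)}f=0\qquad\text{for every }M\text{ and every }V.
\end{equation}

Fix the random seed. We may assume that the vectors chosen by the algorithm are orthonormal, by Gram--Schmidt orthogonalization and by replacing any dependent vector with a new one. Let $\chi$ be the indicator of the set of accepted matrices, and let $V_t(M)$ consist of the first $t$ vectors chosen on input $M$. All matrices in
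\[
\mathcal A_t(M)=M+\mathcal L(V_t(M))
\]
produce the same first $t$ answers. We claim that $\int_{\mathcal A_t(M)}\chi f=0$ for all $M$ and $0\le t\le k$.

For $t=k$, the function $\chi$ is constant on $\mathcal A_k(M)$, and \eqref{eq:fibre} applies. For $t<k$, the matrix $V_{t+1}$ is constant on $\mathcal A_t(M)$. Thus $\mathcal A_t(M)$ is partitioned into the parallel affine spaces $\mathcal A_{t+1}(M')$, $M'\in\mathcal A_t(M)$. Fubini's theorem reduces the claim for $t$ to the claim for $t+1$.

For $t=0$ the claim reads $\sum_jc_j\int\chi f_j=0$. Averaging over the seed completes the proof.
\end{proof}

The smallest nontrivial case has a simple picture. For $k=1$ and $m=3$, the pair $(v^*M_jv,v^*M_j^2v)$ is uniform on a triangle inscribed in a parabola, and the identity expresses the two triangulations of a quadrilateral. For the single number $v^*M_jv$, the analogous identity is knot insertion for B-splines \cite{CS,Boehm}. The relation between splines and corners of randomly rotated matrices is studied in \cite{Olshanski}. The representation of acceptance probabilities by polynomials follows the polynomial method of query complexity \cite{Beals}.

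One deletion does not yet give a factor that grows with $m$. We obtain that factor by deleting many eigenvalues from a common reservoir. As in \cite{Chewi,DEM}, the eigenvalues are placed at points supplied by duality.

For $a\in\mathbb R$ and $\mathcal S\subset\mathbb R$, let $\mathcal G_m(a,\mathcal S,\xi)$ be the set of complex Hermitian matrices of order $m$ that have one eigenvalue within $\xi$ of $a$ and the other $m-1$ eigenvalues within $\xi$ of $\mathcal S$. An algorithm \emph{separates} two sets if it accepts every matrix in one with probability at least $2/3$, and every matrix in the other with probability at most $1/3$.

\begin{theorem}\label{thm:amplify}
Let $\mathcal S\subset\mathbb R$ be compact and infinite, $a\ne b$, and $\xi>0$. Let $k\ge1$ and $r\ge2$ be integers with $m\ge5r(k+1)$. If an algorithm with $k$ products separates $\mathcal G_m(a,\mathcal S,\xi)$ and $\mathcal G_m(b,\mathcal S,\xi)$, then some real polynomial $p$ of degree at most $2k$ satisfies
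\[
\max_{\mathcal S}|p|\le1,\qquad p(a)-p(b)\ge\frac1{60}\,m^{(r-1)/(r+1)} .
\]
\end{theorem}

\begin{proof}
We may assume that the matrices associated with $b$ are the accepted ones. Let $2\Gamma>0$ be the norm of the functional $p\mapsto p(a)-p(b)$ on the real polynomials of degree at most $2k$, normed by $\max_{\mathcal S}|p|$. The dual unit ball is the convex hull of the functionals $p\mapsto\pm p(x)$, $x\in\mathcal S$. By Carath\'eodory's theorem, there are at most $2k+2$ distinct points $x_i\in\mathcal S$ and real numbers $c_i$ such that
\[
p(a)-p(b)=\sum_ic_ip(x_i)\quad(\deg p\le2k),\qquad\sum_i|c_i|=2\Gamma .
\]
Taking $p=1$ gives $\sum_ic_i=0$. So $c=\Gamma(\nu^+-\nu^-)$ for two probability vectors $\nu^\pm$. Put $w_i=\nu_i^++\nu_i^-$, $h=m^{(r-1)/(r+1)}$ and $\ell=\lceil h/30\rceil$.

Choose a multiset $R$ of size $m+\ell-2$, made of the points $x_i$, in which $x_i$ has multiplicity $R_i\ge\max\{r,mw_i/4\}$. This is possible because
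\[
\sum_i\max\{r,\lceil mw_i/4\rceil\}\le r(2k+2)+m/2\le0.9m\le m-1 .
\]
Draw $\ell-1$ independent points, each from $\nu^+$ or from $\nu^-$. Call $x_i$ \emph{exhausted} if it is drawn at least $R_i$ times. This has probability at most
\[
\binom{\ell-1}{R_i}w_i^{R_i}\le\Big(\frac{e(\ell-1)w_i}{R_i}\Big)^{R_i}
\le\Big(\frac h{2m}\Big)^{R_i}\le\frac14\Big(\frac hm\Big)^r .
\]
There are at most $m/5$ points, and $h^{r+1}=m^{r-1}$. So the probability that some point is exhausted is at most $\rho=1/(20h)$. Note that $\rho\le1/20$ and $\ell\rho\le1/10$.

For points $y_1,\dots,y_\ell$, define
\[
\beta(y_1,\dots,y_\ell)=\alpha\big(\{a,b\}\cup(R\setminus\{y_1,\dots,y_\ell\})\big)
\]
if $R$ contains these points with their multiplicities, and $\beta=0$ otherwise. Let $\beta_t\in[0,1]$ be the mean of $\beta$ when the points are independent, the first $t$ have law $\nu^+$, and the others have law $\nu^-$.

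To compare $\beta_t$ with $\beta_{t-1}$, condition on all points except $y_t$. Suppose that they exhaust no $x_i$, and let $R'$ be what remains of $R$. Then $\Lambda=\{a,b\}\cup R'$ has $m+1$ elements, and $R'$ contains every $x_i$. Let $p$ be the polynomial given by Theorem \ref{thm:delete} for $\Lambda$. By Weyl's inequality and the hypothesis,
\[
p(a)=\alpha(\{b\}\cup R')\ge\tfrac23,\qquad p(b)=\alpha(\{a\}\cup R')\le\tfrac13 .
\]
The two conditional means of $\beta$ therefore differ by
\[
\sum_i(\nu_i^+-\nu_i^-)p(x_i)=\frac{p(a)-p(b)}\Gamma\ge\frac1{3\Gamma}.
\]
If some point is exhausted, the difference is at least $-1$. Summing over $t$ gives
\[
1\ge\beta_\ell-\beta_0\ge\frac{\ell(1-\rho)}{3\Gamma}-\ell\rho .
\]
Hence $2\Gamma\ge1.9\,\ell/3.3\ge h/60$.
\end{proof}

\section{Lower Bounds in Every Dimension}\label{sec:lower}

We first apply Theorem \ref{thm:amplify} to an interior eigenvalue of a complex matrix. We then encode that eigenvalue in the largest eigenvalue of a dual quaternion matrix.

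\begin{lemma}\label{lem:hard}
Let $m\ge10^6$, $0<g\le1/8$ and $0<\theta\le1$. Put $\mathcal S=\{x\in\mathbb R:4g\le|x|\le1\}$ and $\xi=\theta g/10$. Every algorithm that separates
\[
\mathcal G^0=\mathcal G_m(g,\mathcal S,\xi)\quad\text{and}\quad\mathcal G^1=\mathcal G_m((1+\theta)g,\mathcal S,\xi)
\]
uses $\Omega\big(\min\{m,\ g^{-1}\ln(m/(\theta g^2))\}\big)$ products.
\end{lemma}

\begin{proof}
Let $k\ge1$ be the number of products. We may assume that $15(k+1)\le m$. Theorem \ref{thm:amplify} with $r=3$ gives a polynomial $p$ of degree at most $2k$, bounded by one on $\mathcal S$, with $p(g)-p((1+\theta)g)\ge\sqrt m/60$.

The Green function of $\mathbb C\setminus\mathcal S$ with pole at infinity is
\[
G_{\mathcal S}(z)=\frac12\operatorname{arccosh}\frac{|\zeta-1|+|\zeta+1|}2,
\qquad\zeta=1+\frac{2(16g^2-z^2)}{1-16g^2}.
\]
For $|z|\le4g$ we have $|\zeta-1|\le86g^2$. Since $\operatorname{arccosh}(1+t)\le\sqrt{2t}$, it follows that $G_{\mathcal S}(z)\le7g$. The Bernstein--Walsh inequality $|p(z)|\le e^{2kG_{\mathcal S}(z)}\max_{\mathcal S}|p|$ \cite{Ransford} gives $|p|\le e^{14kg}$ on this disc. By Cauchy's estimate, $|p'|\le e^{14kg}/(2g)$ on $[g,2g]$. Hence $\theta e^{14kg}/2\ge\sqrt m/60$, and
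\[
14kg\ge\ln\frac{\sqrt m}{30\theta}\ge\frac14\ln\frac m\theta .
\]
If $g<1/m$, this gives $k=\Omega(m)$. If $g\ge1/m$, then $\ln(m/(\theta g^2))\le3\ln(m/\theta)$, and the assertion follows again.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $0\le\gamma,\delta\le10^{-3}$ and $0<\eta\le10^{-3}$, and put
\[
\Phi(t)=\min\{n,\ \ln(n/\eta)/\sqrt t\}.
\]
Then
\[
K_{st}(n,\gamma,\eta)=\Omega(\Phi(\gamma+\eta)),\quad
K(n,\gamma,\infty,\eta)=\Omega(\Phi(\gamma)),\quad
K(n,\gamma,\delta,\eta)=\Omega(\Phi(\gamma(\delta+\eta))).
\]
\end{theorem}

\begin{proof}
Every class contains the zero matrix and the identity, so at least one product is needed. We may therefore assume $n\ge2\cdot10^6$. We may also assume $\gamma>0$, since the classes grow as $\gamma$ decreases.

Let $G\in\mathcal G^0\cup\mathcal G^1$. Let $s_1$ be its eigenvalue of least modulus and $s_2,\dots,s_m$ the others. Then $\|G\|\le1.1$ and
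\begin{equation}\label{eq:s}
s_1^2\le4.5g^2,\qquad s_i^2\ge15g^2\quad(i\ge2).
\end{equation}
Also $0<s_1\le(1+0.1\theta)g$ on $\mathcal G^0$, and $s_1\ge(1+0.9\theta)g$ on $\mathcal G^1$. So the values of $s_1^2$ on the two sets are at least $1.6\theta g^2$ apart.

In each case below we build complex matrices $A,B$ of norm at most one, such that $B$ is known and a product with $A$ costs two products with $G$. We regard $A+B\varepsilon$ as an element of $\hat{\mathbb H}^n$. Since $A(v_1+v_2\jj)=Av_1+(Av_2)\jj$, a dual quaternion product costs at most eight products with $G$.

\emph{The standard part.} Take
\[
m=n,\quad g^2=3(\gamma+\eta),\quad\theta=\frac\eta{\gamma+\eta},\quad A=-\tfrac12G^2,\quad B=0 .
\]
By \eqref{eq:s}, $A+B\varepsilon\in\mathcal C_n(\gamma,\infty)$ and $\lambda=-s_1^2/2$. The values of $\lambda$ on the two sets are at least $0.8\theta g^2=2.4\eta$ apart. An estimate within $\eta$ therefore separates the sets, and Lemma \ref{lem:hard} gives the first bound.

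\emph{No ties.} If $\eta\le\gamma$, the same matrices give the second bound. If $\eta>\gamma$, take
\[
m=n-1,\quad g^2=2\gamma,\quad\theta=1,\quad A=\diag(-\tfrac12G^2,\,-1.2g^2),\quad B=\diag(0,\dots,0,1).
\]
Here $s_1^2/2\le0.7g^2$ on $\mathcal G^0$ and $s_1^2/2\ge1.7g^2$ on $\mathcal G^1$. Thus $\lambda$ is simple, with gap at least $\gamma$, and $\mu$ equals $0$ on $\mathcal G^0$ and $1$ on $\mathcal G^1$. Since $\theta g^2<2\eta$, Lemma \ref{lem:hard} gives the second bound.

\emph{Ties.} Take $m=\lfloor n/2\rfloor$, $t=\sqrt{2\gamma}$, $g^2=3(\delta+\eta)t^2$, $\theta=\eta/(\delta+\eta)$, and
\[
X=\begin{bmatrix}G&-tI\end{bmatrix},\qquad A=-\tfrac12X^*X,\qquad B=-\begin{bmatrix}0&0\\0&I\end{bmatrix}.
\]
For odd $n$, append a diagonal entry $-1$ to $A$ and $0$ to $B$. The nonzero eigenvalues of $-X^*X/2$ are $-(s_i^2+t^2)/2\le-\gamma$, and $\lambda=0$.

If $u_i$ are orthonormal eigenvectors of $G$, then the vectors $(tu_i,s_iu_i)/\sqrt{t^2+s_i^2}$ form an orthonormal basis of $\ker X$. In this basis the compression of $B$ is diagonal, with entries
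\[
-\varphi(s_i^2/t^2),\qquad\varphi(w)=\frac w{1+w}.
\]
The function $\varphi$ is increasing, and $\varphi'\ge1/2$ on $[0,15g^2/t^2]\subset[0,0.09]$. By \eqref{eq:s}, $\mu=-\varphi(s_1^2/t^2)$, and the gap below $\mu$ is at least $5g^2/t^2\ge\delta$. So the matrix belongs to $\mathcal C_n(\gamma,\delta)$. The values of $\mu$ on the two sets are at least $0.8\theta g^2/t^2=2.4\eta$ apart. Finally, $g^2=6\gamma(\delta+\eta)$ and $\theta g^2\le\eta$, so Lemma \ref{lem:hard} gives the third bound.
\end{proof}

\section{Dual Complex Adjoint Matrix based Exact Penalty Method}\label{sec:alg}

In this section we attain the last two bounds of Theorem \ref{thm:lower}. Let $\Q\in\mathcal C_n(\gamma,\delta)$ with $0<\gamma\le1$ and $0\le\delta\le1$. We now write $A+B\varepsilon$ for $\mathcal J(\Q)$, so that $A,B$ are complex Hermitian of order $2n$. Their norms and the numbers $\lambda,\mu,\gamma,\delta$ are unchanged, and one product of $\Q$ with $\mathcal F^{-1}(x)$ gives both $Ax$ and $Bx$. Let $P$ be the orthogonal projection onto $\ker(A-\lambda I)$.

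Applying $P$ accurately in every step of an iteration for $PBP$ would cost an extra logarithmic factor. We use instead a crude Chebyshev filter, as is done for affinely constrained convex minimization in \cite{Scaman,Salim}, where a product of two square roots also appears. The error of the filter is removed by an exact augmented Lagrangian of the type introduced by Di Pillo and Grippo \cite{DG}. The shifts are updated in the manner of the inverse-free method of Golub and Ye \cite{GY}.

Let $d=\lceil2/\sqrt\gamma\rceil$ and $0<\tau\le1$, and suppose that $\tilde\lambda$ satisfies
\begin{equation}\label{eq:lam}
0\le\lambda-\tilde\lambda\le\tau/(2d^2).
\end{equation}
Define
\[
f(t)=\frac{T_d(1+\gamma/2+t-\tilde\lambda)}{T_d(1+\gamma/2)},\qquad
\tilde N=I-f(A),\qquad N=\tilde N(I-P).
\]
By \eqref{eq:cheb}, $|f|\le1/2$ at the eigenvalues of $A$ other than $\lambda$. Thus $NP=0$, and the eigenvalues of $N$ on $\ker P$ lie in $[1/2,3/2]$. Since $0<T_d'/T_d\le d^2$ on $[1,\infty)$, we have $1\le f(\lambda)\le e^{\tau/2}$, and so $\|\tilde N-N\|\le\tau$.

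For real $\sigma$, define the Hermitian matrix
\[
H_\sigma=\begin{bmatrix}\sigma I-B+16N^2&20N\\20N&0\end{bmatrix}+16W^*W,
\qquad W=\begin{bmatrix}-NB&20N^2\end{bmatrix},
\]
and write $h_\sigma(z)=z^*H_\sigma z$ for $z=(x,y)\in\mathbb C^{2n}\times\mathbb C^{2n}$. Define $\tilde H_\sigma$ in the same way with $\tilde N$ in place of $N$. A product with $\tilde H_\sigma$ costs $O(d)$ products with $\Q$. With $L=10^5$, the bounds $\|N\|,\|\tilde N\|\le3/2$ give
\begin{equation}\label{eq:L}
\|H_\sigma\|,\ \|\tilde H_\sigma\|\le L,\qquad\|\tilde H_\sigma-H_\sigma\|\le L\tau\qquad(|\sigma|\le4).
\end{equation}
Every $H_\sigma$ vanishes on $\mathcal Y=\{0\}\times\ran P$.

\begin{lemma}\label{lem:penalty}
For $z=(x,y)$, put $x_1=Px$, $x_2=x-x_1$ and $r=20Ny-(I-P)Bx$. Then
\begin{equation}\label{eq:pen}
h_\mu(z)\ge x_1^*(\mu I-B)x_1+\|x_2\|^2+\|r\|^2\ge0 .
\end{equation}
If $\sigma=\mu-e$ with $e>0$, then the least eigenvalue of $H_\sigma$ is at most $-0.99e$, and every eigenvalue of $H_\sigma$ on $\mathcal Y^\perp$ lies in $[-e,-0.99e]\cup[0.9\delta-e,\infty)$.
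\end{lemma}

\begin{proof}
We have $Wz=Nr$ and $20x^*Ny=x_2^*r+x_2^*Bx$. Substitution gives
\[
h_\mu(z)=x_1^*(\mu I-B)x_1+x_2^*(\mu I+B)x_2+2\operatorname{Re}x_2^*r+16\|Nx_2\|^2+16\|Nr\|^2 .
\]
The last four terms add up to at least $\|x_2\|^2+3\|r\|^2$. This proves \eqref{eq:pen}.

Let $\mathcal U=\{u\in\ran P:PBu=\mu u\}$ and $\mathcal E=\{(u,N^+Bu/20):u\in\mathcal U\}\subset\mathcal Y^\perp$, where $N^+$ is the pseudoinverse. On $\mathcal E$ we have $h_\mu=0$ and $\|y\|\le\|x\|/10$. Hence
\[
h_\sigma(z)=h_\mu(z)-e\|x\|^2\le-0.99e\|z\|^2\qquad(z\in\mathcal E).
\]
Now let $z\in\mathcal Y^\perp$, and let $u$ be the projection of $x$ onto $\mathcal U$. By \eqref{eq:pen} and the definition of $\delta$,
\[
\delta(\|x-u\|^2+\|r\|^2)\le h_\mu(z).
\]
Moreover, $y-N^+Bu/20=N^+(r+B(x-u))/20$ has norm at most $(\|r\|+\|x-u\|)/10$. It follows that $h_\mu(z)\ge0.9\delta\operatorname{dist}(z,\mathcal E)^2$. Since $H_\sigma\succeq H_\mu-eI$, the minimax principle shows that the lowest $\dim\mathcal E$ eigenvalues on $\mathcal Y^\perp$ lie in $[-e,-0.99e]$, and that the others are at least $0.9\delta-e$.
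\end{proof}

Given a tolerance $0<\eta\le1/2$, set
\[
J=\lceil\log_2(1/\eta)\rceil,\qquad
l=\begin{cases}\lceil3\sqrt{2L/\delta}\,\rceil,&\delta\ge\eta,\\0,&\delta<\eta,\end{cases}
\qquad\tau=\frac1{100L\,9^l\,8^J},
\]
and
\[
q(t)=\frac{T_l(1+(\delta/2-t)/L)}{T_l(1+\delta/(2L))},\qquad
s(t)=\frac{1-f(t)}{\tilde\lambda-t}.
\]
Both $q$ and $s$ are polynomials. If $\delta\ge\eta$, then $q(0)=1$, $q\ge1$ on $(-\infty,0]$, and $|q|\le1/10$ on $[\delta/2,L]$ by \eqref{eq:cheb}. In Algorithm \ref{alg}, each Lanczos run starts from a new random vector, and its length is fixed in advance by Lemma \ref{lem:lanczos} and \eqref{eq:start}.

\begin{algorithm}[ht]
\caption{DCAM-EP}\label{alg}
\begin{algorithmic}
\REQUIRE Products with $\Q\in\mathcal C_n(\gamma,\delta)$, and the numbers $\gamma,\delta,\eta$.
\ENSURE $\hat\kappa$ and $\hat{\mathbf v}$.
\STATE Run Lanczos on $A$ to obtain $\tilde\lambda$ satisfying \eqref{eq:lam} with probability at least $5/6$. Set $\mu_0=0$.
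\FOR{$j=0$ to $J-1$}
\STATE Set $e_j=2^{-j}$ and $\sigma=\mu_j-2e_j$.
\IF{$e_j>\delta/10$}
\STATE Run Lanczos on $-\tilde H_\sigma/L$ to obtain a unit vector $z$ such that, with probability at least $1-1/(6J)$, $z^*\tilde H_\sigma z\le\lambda_{\min}(\tilde H_\sigma)+e_j/100$.
\ELSE
\STATE Set $z=q(\tilde H_\sigma)z^{(j)}$.
\ENDIF
\STATE Scale $z$ to $z^{(j+1)}=(x^{(j+1)},y^{(j+1)})$ with $\|x^{(j+1)}\|=1$.
\STATE Set $\mu_{j+1}=-(z^{(j+1)})^*\tilde H_0z^{(j+1)}$.
\ENDFOR
\STATE Set $\hat\kappa=\tilde\lambda+\mu_J\varepsilon$ and $\hat{\mathbf v}=\mathcal F^{-1}\big(x^{(J)}+20s(A)y^{(J)}\varepsilon\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n^{-2}\le\gamma\le1$, $0\le\delta\le1$, $0<\eta\le1/2$ and $\Q\in\mathcal C_n(\gamma,\delta)$. DCAM-EP uses
\[
O\Big(\frac{\ln(n/\eta)}{\sqrt{\gamma(\delta+\eta)}}\Big)
\]
products. With probability at least $2/3$, it returns $\lambda$ and $\mu$ within $\eta$, together with a vector satisfying $\|v_{st}\|=1$ and $\|\Q\hat{\mathbf v}-\hat{\mathbf v}\hat\kappa\|_{2^R}=O(\sqrt\eta)$.
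\end{theorem}

\begin{proof}
As long as all Lanczos runs succeed, we show by induction that
\begin{equation}\label{eq:inv}
\|z^{(j)}\|\le2^j,\qquad h_\mu(z^{(j)})\le e_j/2,\qquad|\mu-\mu_j|\le e_j\qquad(1\le j\le J),
\end{equation}
where $e_j=2^{-j}$. The last inequality also holds for $j=0$. For $j\ge1$ it follows from the first two, since \eqref{eq:L} gives $|\mu-\mu_j|\le h_\mu(z^{(j)})+L\tau4^J$.

Consider step $j$. Then $e=\mu-\sigma$ lies in $[e_j,3e_j]$, and $|\sigma|\le4$. In particular, \eqref{eq:L} holds, and Lemma \ref{lem:lanczos} applies to $-\tilde H_\sigma/L$.

\emph{Case $e_j>\delta/10$.} This includes $j=0$. By Lemma \ref{lem:penalty} and $L\tau\le e_j/100$, the unit vector $z=(x,y)$ satisfies
\[
h_\mu(z)-e\|x\|^2=h_\sigma(z)\le-0.99e+0.03e_j\le-0.96e .
\]
As $h_\mu\ge0$, we get $\|x\|^2\ge0.96$ and $h_\mu(z)\le0.04e\|x\|^2\le e_j\|x\|^2/4$. This gives \eqref{eq:inv} for $j+1$.

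\emph{Case $e_j\le\delta/10$.} Here $\delta>\eta$, because $e_j>\eta$, and $e\le0.3\delta$. By Lemma \ref{lem:penalty}, we can write $z^{(j)}=z_-+z_++z_0$, where $z_0\in\mathcal Y$ and $z_-,z_+$ lie in the spectral subspaces of $H_\sigma$ for $[-e,-0.99e]$ and $[0.6\delta,L]$. Since $h_\sigma(z^{(j)})\le e_j/2-e<0$,
\[
2e\|z_+\|^2\le h_\sigma(z_+)\le e\|z_-\|^2 .
\]
Together with $\|z_-\|^2+\|z_+\|^2\ge\|x^{(j)}\|^2=1$, this gives $\|z_-\|^2\ge2/3$.

Let $z'=(x',y')=q(H_\sigma)z^{(j)}=z'_-+z'_++z_0$. The properties of $q$ yield $\|z'_-\|\ge\|z_-\|$ and
\[
h_\sigma(z')\le-0.98e\|z'_-\|^2,\qquad
\|x'\|^2\le\|z'_-\|^2+\|z'_+\|^2\le1.005\|z'_-\|^2 .
\]
Using $0\le h_\mu(z')=h_\sigma(z')+e\|x'\|^2$, we obtain
\[
\|x'\|^2\ge0.98\|z'_-\|^2\ge0.64,\qquad
h_\mu(z')\le0.025e\|x'\|^2\le0.075e_j\|x'\|^2 .
\]
Since $\|z_0\|^2\le\|z^{(j)}\|^2-1$, we also have $\|z'\|\le1.25\|z^{(j)}\|\|x'\|$.

The algorithm uses $\tilde H_\sigma$ in place of $H_\sigma$. For Hermitian $Y,\tilde Y$ of norm at most $3$, we have $\|T_i(Y)\|\le6^i$, and the three-term recurrence gives $\|T_l(\tilde Y)-T_l(Y)\|\le9^l\|\tilde Y-Y\|$ by induction. So the computed vector $z=(x,y)$ satisfies
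\[
\|z-z'\|\le9^l\tau2^j\le0.1\sqrt{e_j/L}.
\]
The function $\sqrt{h_\mu}$ is a seminorm bounded by $\sqrt L\,\|\cdot\|$. As $\|x'\|\ge0.8$ and $\|x\|\ge\|x'\|-0.1$, it follows that
\[
\sqrt{h_\mu(z)}\le(0.28\|x'\|+0.1)\sqrt{e_j}\le\tfrac12\sqrt{e_j}\,\|x\|,\qquad\|z\|\le2^{j+1}\|x\| .
\]
This gives \eqref{eq:inv} for $j+1$.

The total probability of failure is at most $1/6+J/(6J)=1/3$. On success, $|\mu-\mu_J|\le\eta$ and $|\lambda-\tilde\lambda|\le\tau\le\eta$.

\emph{The residual.} Use the notation of Lemma \ref{lem:penalty} for $z^{(J)}=(x,y)$. By \eqref{eq:pen} and \eqref{eq:inv}, the vectors $x_2$, $r$ and $P(B-\mu I)x_1$ have norm $O(\sqrt\eta)$. After applying $\mathcal F$, the standard part of the residual is $(A-\tilde\lambda I)x$, of norm at most $2\|x_2\|+\tau$. The dual part is
\[
(B-\mu_JI)x-20\tilde Ny=P(B-\mu I)x_1+PBx_2-\mu x_2-r+O(\eta).
\]
Both are $O(\sqrt\eta)$.

\emph{The cost.} We have $\ln(1/\tau)=O((\delta+\eta)^{-1/2}+\ln(1/\eta))$ and $d\le2n+1$. By Lemma \ref{lem:lanczos}(ii), the first run uses $O(\ln(n/\tau)/\sqrt\gamma)$ products, which is within the stated bound.

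By Lemma \ref{lem:lanczos}(i), a step of the first kind uses $O(\ln(n/\eta)/\sqrt{e_j})$ products with $\tilde H_\sigma$. These steps have $e_j>\max\{\delta/10,\eta\}$, so their costs form a geometric sum of size $O(\ln(n/\eta)/\sqrt{\delta+\eta})$. The steps of the second kind use at most $J(l+1)$ such products, which obeys the same bound. Multiplying by $O(d)$ completes the proof.
\end{proof}

\section{Optimal Complexity}\label{sec:main}

\subsection{Dual quaternion Hermitian matrices}

We can now state the main result.

\begin{theorem}\label{thm:main}
For all $n\ge1$, $0\le\gamma,\delta\le10^{-3}$ and $0<\eta\le10^{-3}$,
\begin{align*}
K_{st}(n,\gamma,\eta)&\asymp\min\Big\{n,\ \frac{\ln(n/\eta)}{\sqrt{\gamma+\eta}}\Big\},\\
K(n,\gamma,\infty,\eta)&\asymp\min\Big\{n,\ \frac{\ln(n/\eta)}{\sqrt{\gamma}}\Big\},\\
K(n,\gamma,\delta,\eta)&\asymp\min\Big\{n,\ \frac{\ln(n/\eta)}{\sqrt{\gamma(\delta+\eta)}}\Big\}.
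\end{align*}
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}, and $n$ products always suffice. The first upper bound follows from \eqref{eq:start} and the better of the two estimates in Lemma \ref{lem:lanczos}, applied to the standard part of $\mathcal J(\Q)$. If $\gamma<n^{-2}$, the other two minima equal $n$. Otherwise Theorem \ref{thm:upper} gives the third bound, and it gives the second because $\mathcal C_n(\gamma,\infty)\subset\mathcal C_n(\gamma,1)$.
\end{proof}

When $\eta\le\delta$, running DCAM-EP with tolerance a small multiple of $\eta^2$ also meets the stopping criterion $\|\Q\hat{\mathbf v}-\hat{\mathbf v}\hat\kappa\|_{2^R}\le\eta$ of \cite{CZ}, with $\|v_{st}\|=1$, at the same order of cost.

Theorem \ref{thm:main} locates the boundary between the two kinds of algorithms in \cite{CZ}. Reading the whole matrix, as EDDCAM-EA does, is optimal in order exactly when
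\[
\gamma(\delta+\eta)=O\big(\ln^2(n/\eta)/n^2\big).
\]
For example, take $\gamma=\delta=\eta=(\ln n)/n$ with $n$ large. The cost has order $\sqrt{n\ln n}$ without ties and order $n$ with ties. If no gap is assumed and $\eta=10^{-3}$, the standard part costs order $\ln n$, whereas the whole eigenvalue costs order $n$ even without ties.

\subsection{The sharp constant for real and complex matrices}

The matrices used for $K_{st}$ in Theorem \ref{thm:lower} are complex and have zero dual part. So the first formula of Theorem \ref{thm:main} also holds for complex Hermitian matrices. When no gap is assumed, Theorem \ref{thm:amplify} gives the leading constant as well.

Let $\eta_k(n)$ be the infimum of all $\eta$ for which some algorithm with $k$ products returns the largest eigenvalue within $\eta$, with probability at least $2/3$, on every complex Hermitian matrix of order $n$ and norm at most one.

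\begin{theorem}\label{thm:sharp}
If $n\to\infty$, $k/\ln n\to\infty$ and $k/n\to0$, then
\[
\eta_k(n)=(1+o(1))\Big(\frac{\ln n}{4k}\Big)^2 .
\]
The same formula holds for real symmetric matrices and real vectors.
\end{theorem}

\begin{proof}
For a uniformly random real or complex unit vector, $w\ge1/(1000n)$ with probability at least $2/3$. In the complex case this follows from \eqref{eq:start}. In the real case, a standard Gaussian vector $x$ satisfies $\Pr(x_1^2<0.01)+\Pr(\|x\|^2>10n)<1/3$. Put $\phi=\ln(4000n)/(4k-2)$. By Lemma \ref{lem:lanczos}(i), the estimate $\vartheta_k+\phi^2$ then has error at most $\phi^2$. This proves the upper bound.

Suppose that an algorithm for complex matrices achieves an error $\eta<1$. For small $\xi>0$, put
\[
a=1-\xi,\qquad b=1-2\eta-4\xi,\qquad\mathcal S=[-1+\xi,b].
\]
The matrices in $\mathcal G_n(a,\mathcal S,\xi)$ and $\mathcal G_n(b,\mathcal S,\xi)$ have norm at most one, and their largest eigenvalues are more than $2\eta$ apart. So the algorithm separates these sets. Apply Theorem \ref{thm:amplify} with $r=\lfloor n/(5(k+1))\rfloor$, which tends to infinity. Among polynomials of degree at most $2k$ bounded by one on an interval, the rescaled $T_{2k}$ is the largest to the right of the interval. Also $|p(b)|\le1$. Letting $\xi\to0$, we obtain
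\[
\frac1{60}\,n^{(r-1)/(r+1)}\le1+T_{2k}\Big(\frac{1+\eta}{1-\eta}\Big)\le2\exp\big(4k\operatorname{artanh}\sqrt\eta\big).
\]
Thus $\operatorname{artanh}\sqrt\eta\ge(1-o(1))\ln n/(4k)$. The right side tends to zero, and the lower bound follows.

For the real case, represent a complex Hermitian matrix $X+Y\ii$ of order $\lfloor n/2\rfloor$ by the real symmetric matrix $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$, and append a diagonal entry $-1$ if $n$ is odd. The largest eigenvalue is unchanged, and each real product costs one complex product. Since $\ln\lfloor n/2\rfloor\sim\ln n$, the same lower bound holds.
\end{proof}

\section{Conclusions}\label{sec:con}

We have determined, up to absolute constants and in every dimension, the number of products needed for the largest eigenvalue of a dual quaternion Hermitian matrix whose parts have norm at most one, for gaps and tolerance at most $10^{-3}$. Until the cost reaches $n$, allowing ties multiplies it by a factor of order $(\delta+\eta)^{-1/2}$, and no form of extrapolation, restarting or randomization avoids this in the worst case. The lower bounds come from the polynomial dependence of acceptance probabilities on a deleted eigenvalue. For real and complex matrices, the same identity shows that the shifted Lanczos estimate has the optimal leading constant throughout $\ln n\ll k\ll n$.

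These results count products in exact arithmetic. The constants in DCAM-EP were chosen for ease of proof, and we have not tested the algorithm numerically. The hard matrices are dense, so our lower bounds do not cover the subclass of sparse formation Laplacians. That case, and the leading constants for quaternion and dual quaternion matrices, remain open.

\end{document}
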